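\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\probl}[3]{\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Output:} #3
\end{minipage}}\end{center}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\No}{\texttt{No}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\New}{New}
\DeclareMathOperator{\Wide}{Wide}

\title{On the number of completion calls needed by a diversity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

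\begin{document}
\maketitle

\begin{abstract}
Baste, Robin and Voge showed that, for a naturally diverse distance, $r$ diverse solutions of size $k$ can be found with a number of calls to a completion algorithm that depends only on $r$ and $k$. We ask whether their condition is necessary, and what the other distances cost. We consider $r$ possibly different families of $k$-subsets of an $n$-element set, accessible only through completion calls, and any distance that is invariant under renaming the elements.

We characterize the distances for which a number of calls independent of $n$ suffices. For $r=2$ they are the naturally diverse ones, and for $r\ge3$ they form a strictly larger class. Every other distance needs $\Omega(n)$ calls. More generally, for every distance and threshold, we express the optimal number of calls by an extremal function, up to a factor depending on $r$ and $k$. For $r\ge3$ this assumes that a call constrains at most half of the elements. For $r=2$ there is no such assumption, and the answer is given by the Deza--Erd\H{o}s--Frankl function for restricted intersections. The rational exponents of $n$ that occur for $r=2$ are exactly $0$, $1$, and those that are at least $2$. Finally, a congruence modulo a fixed $q\ge2$ on the overlap of the solutions preserves fixed-parameter tractability when $q$ is a prime power. Under the Exponential Time Hypothesis, this fails for every other $q$.
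\end{abstract}

\section{Introduction}

A \emph{diversity problem} asks for $r$ solutions whose value under a given distance reaches a given threshold. Much of the algorithmic work on these problems looks for meta-algorithms, which turn an algorithm for one solution into an algorithm for $r$ diverse ones. Such results are known when the parameter is treewidth~\cite{BFJ} or clique-width~\cite{DM}.

Three recent meta-algorithms take as parameters the number $r$ and the size $k$ of the solutions, and use the base problem as a black box. Kumabe~\cite{Kum} handles the minimum and the sum of the Hamming distances, given an algorithm that finds a solution of prescribed size avoiding a prescribed set. Baste, Robin and Voge~\cite{BRV} use a \emph{completion algorithm}, which can also be told to include some elements. They solve the diversity problem with $2^{O(r^2k^2)}$ calls whenever the distance is \emph{naturally diverse}: exchanging part of one solution for unused elements never decreases it. Ashok, Chatterjee, Nandi, Saurabh and Tiwari~\cite{ACNST} need only $2^{O(rk\log(rk))}$ calls to Kumabe's oracle, for the closely related class of \emph{consistently diverse} distances.

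All three results give sufficient conditions, and all three rely on the principle that removing an overlap is harmless. Some reasonable requests violate this principle. One may want solutions that share a common backbone and are otherwise disjoint, or solutions at a prescribed distance, or an overlap of prescribed parity. Since a completion algorithm can force elements into a solution, it might serve these requests too. This leads to our question.
\begin{quote}
\emph{Is natural diversity necessary for a bounded number of completion calls? How many calls does an arbitrary distance need?}
\end{quote}

\paragraph{Our results.}
We consider solutions of size exactly $k$ in a ground set of size $n$, and distances that do not depend on the names of the elements. As in~\cite{BRV}, each of the $r$ solutions has its own input. Our lower bounds on the number of calls use this freedom, and they hold for randomized algorithms. Unless the dependence is displayed, asymptotic notation in $n$ hides factors depending on $r$ and $k$.

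Our main result, Theorem~\ref{th:main}, associates an extremal function $\mu(n)$ with every distance and threshold, and shows that $O(\mu(n))$ calls suffice. This bound concerns calls only, not running time. It is optimal among algorithms whose calls constrain at most half of the ground set. Arbitrary algorithms need $\Omega(\mu(n)^{1/(r-1)})$ calls, so for $r=2$ the bound is optimal without restriction. We then obtain three more explicit results.
\begin{itemize}
\item A number of calls independent of $n$ suffices for all thresholds if and only if the distance is \emph{split-monotone}, which means that it does not decrease when \emph{all} occurrences of an element are replaced by distinct new elements. In that case $2^{O(rk\log(rk))}$ calls suffice. Otherwise some threshold needs $\Omega(n)$ calls (Theorem~\ref{th:dicho}). For $r\ge3$ this class contains distances covered by neither~\cite{BRV} nor~\cite{ACNST}.
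\item For $r=2$, a request is described by the set $L$ of rejected intersection sizes. The optimal number of calls is
\[
\Theta\Big(\max_{t\in[0,k]\setminus L} m(n,t,L)\Big),
\]
where $m(n,t,L)$ is the largest size of a family of $t$-subsets of an $n$-set with all pairwise intersection sizes in $L$, a function introduced by Deza, Erd\H{o}s and Frankl~\cite{DEF}. This number is always $\Theta(1)$, $\Theta(n)$ or $\Omega(n^2)$, and $\Theta(n^\alpha)$ occurs for every rational $\alpha\ge2$ (Theorems~\ref{th:two} and~\ref{th:spectrum}).
\item For a fixed prime power $q$, one can impose a fixed number of congruences modulo $q$ on the overlaps, on top of a split-monotone distance, and keep a fixed-parameter meta-algorithm. For every other $q\ge2$ this is impossible already with two solutions and one congruence. The impossibility is unconditional for black-box algorithms, and holds for all algorithms under the Exponential Time Hypothesis (Theorems~\ref{th:prime} and~\ref{th:composite}).
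\end{itemize}

Several of our tools are borrowed. The procedure \textsc{Explore} is the classical search tree for representative sets, which goes back to Monien~\cite{Mon}. The lower bounds use random colourings as in~\cite{AYZ}, and the sunflower lemma~\cite{ER}. The branching of Section~\ref{sec:bounded} builds on~\cite{BRV} and on the greedy step of~\cite{ACNST}, and its analysis adapts the rank of an intersection-closed family from the $\Delta$-system method (see~\cite{KT}). Fractional exponents are obtained by adapting a construction of Frankl~\cite{Fra}. The contrast between prime powers and other moduli comes from~\cite{FW,BBR,Gro}. It has been used algorithmically for submodular minimization~\cite{NSZ} and constraint satisfaction~\cite{BGG}.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:bounded} treats split-monotone distances. Section~\ref{sec:appl} applies these results to pairs of solutions and to congruences, and Section~\ref{sec:concl} lists open questions.

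\section{Preliminaries}\label{sec:prelim}

\paragraph{Sets.}
We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. A \emph{sunflower} is a family of sets in which any two members have the same intersection, called the \emph{core}. A family of more than $k!(s-1)^k$ sets of size $k$ contains a sunflower with $s$ members~\cite{ER}.

A \emph{closure system} on a finite set $U$ is a family of subsets of $U$, called \emph{closed}, that contains $U$ and is stable under intersection. The smallest closed superset of $A$ is denoted by $\cl(A)$. A closed set is \emph{proper} if it differs from $U$.

\paragraph{Tuples.}
Throughout, $r\ge2$ and $k\ge1$. A \emph{tuple} is a sequence $S=(S_1,\dots,S_r)$ of $k$-element sets of positive integers. We put $U(S)=\bigcup_i S_i$ and call $|U(S)|$ the \emph{width} of $S$. The $i$-th \emph{shared part} of $S$ is $\sh_i(S)=\bigcup_{j\ne i}(S_i\cap S_j)$. Two tuples $S$ and $T$ are \emph{isomorphic} if a bijection from $U(S)$ to $U(T)$ maps $S_i$ onto $T_i$ for every $i$.

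\begin{lemma}\label{lem:replace}
Let $S$ be a tuple, $R=\bigcup_{j\ne i}S_j$, and $X$ a $k$-set with $X\cap R=S_i\cap R$. Replacing $S_i$ by $X$ gives an isomorphic tuple with the same pairwise intersections.
\end{lemma}
\begin{proof}
Extend the identity on $R$ by any bijection from $S_i\setminus R$ to $X\setminus R$.
\end{proof}

\paragraph{Distances and targets.}
A \emph{distance} is a real function $\dist$ on tuples that takes equal values on isomorphic tuples. This includes all the concrete distances studied in~\cite{BRV}. We call $\dist$ \emph{naturally diverse} if it does not decrease when some elements of one set $S_i$ are replaced by as many elements outside $U(S)$. This is the condition of~\cite{BRV}, required for every property whose solutions have size $k$.

A \emph{target} is a nonempty set $\G$ of tuples that is closed under isomorphism. Its members are called \emph{good}. A distance and an attainable threshold $\theta$ define the target $\{S:\dist(S)\ge\theta\}$, and every target arises in this way.

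\paragraph{Completion calls.}
An \emph{instance} is a sequence $\F=(\F_1,\dots,\F_r)$ of families of $k$-subsets of $[n]$, where $\F_i$ stands for the solutions of the $i$-th input. A \emph{tuple of $\F$} is a member of $\F_1\times\dots\times\F_r$. A \emph{call} is a triple $(i,A,B)$ with $i\in[r]$ and $A\subseteq B\subseteq[n]$. A set $X$ \emph{matches} the call if $X\cap B=A$. An \emph{oracle} for $\F$ is a function that assigns to each call $(i,A,B)$ a matching member of $\F_i$, or \No{} if there is none. This is the completion problem of~\cite{BRV}, except that we return the whole solution.

\probl{$\G$-Diverse}{An integer $n$ and an oracle for an instance $\F$ on $[n]$.}{A good tuple of $\F$, or \No{} if $\F$ has none.}

An algorithm must work for every oracle, with probability at least $2/3$ if it is randomized. We count its calls in the worst case. It is \emph{local} if all its calls satisfy $|B|\le n/2$. The algorithms of~\cite{Kum,BRV,ACNST} are local once $n$ is large in terms of $r$ and $k$. Our lower bounds hold even for deciding whether a good tuple exists.

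\paragraph{Two extremal functions.}
Let $\Wide(\F)$ be the set of good tuples of $\F$ that have maximum width among the good tuples of $\F$.

\begin{definition}\label{def:mu}
For a target $\G$, let
\begin{align*}
\mu(n)&=\max_{\F,\ i}\ \big|\{\sh_i(S):S\in\Wide(\F)\}\big|,\\
\nu(n)&=\max_{\F,\ i\ne j}\ \big|\{S_i\cap S_j:S\in\Wide(\F)\}\big|,
\end{align*}
where $\F$ ranges over all instances on $[n]$.
\end{definition}

A shared part is a union of $r-1$ pairwise intersections. Hence $\mu(n)\le\nu(n)^{r-1}$, and $\mu=\nu$ when $r=2$.

\emph{Example.} If the good tuples are those with pairwise disjoint sets, then $\mu(n)=1$ for $n\ge rk$. If $r=2$ and the good pairs are those with $|S_1\cap S_2|=t$, then $\mu(n)=\binom nt$ for $n\ge2k$.

\section{General algorithm and lower bounds}\label{sec:main}

\begin{theorem}\label{th:main}
There is a number $c=2^{O(rk\log(rk))}$, depending only on $r$ and $k$, such that the following holds for every target $\G$ and every $n\ge8rk$.
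\begin{enumerate}[label=(\roman*)]
\item A deterministic algorithm solves \textsc{$\G$-Diverse} with at most $c\,\mu(n)$ calls, each with $|B|\le rk$.
\item Every randomized local algorithm needs at least $\mu(n)/c$ calls.
\item Every randomized algorithm needs at least $\nu(n)/c\ge\mu(n)^{1/(r-1)}/c$ calls.
\end{enumerate}
\end{theorem}

We first describe the idea. The algorithm treats every set as a solution until a negative answer excludes it. In this optimistic instance it looks only at the widest good tuples. There may be many of them, but they have few shared parts, and a bounded number of calls per shared part either produces a good tuple or refutes them all.

For the lower bounds we start from many widest good tuples. After a random colouring, mixing their sets in an inconsistent way increases the width, so the result cannot be good. This lets us build an instance with no good tuple in which any one of many good tuples can be hidden.

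\medskip
Put $h=(r-1)k$. At a given moment, a $k$-subset of $[n]$ is \emph{alive for $i$} if it matches no call $(i,A,B)$ that has been answered \No. The members of $\F_i$ are always alive for $i$.

\begin{algorithm}[ht]
\caption{Solving \textsc{$\G$-Diverse}}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Explore}{$i,A,Z$}
  \State $X\gets$ the answer to the call $(i,A,A\cup Z)$
  \If{$X$ is not \No{} and $|Z|<h$}
    \For{each $x\in X\setminus A$}
      \State \Call{Explore}{$i,A,Z\cup\{x\}$}
    \EndFor
  \EndIf
\EndProcedure
\Statex
\Loop
  \State $\mathcal L\gets$ the instance whose $i$-th family consists of the sets now alive for $i$
  \If{$\mathcal L$ has no good tuple} \Return \No \EndIf
  \For{each $i\in[r]$ and each $A\in\{\sh_i(S):S\in\Wide(\mathcal L)\}$}
    \State \Call{Explore}{$i,A,\emptyset$}
  \EndFor
  \If{some good tuple $T$ has each $T_i$ returned by a call with index $i$} \Return $T$ \EndIf
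\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:explore}
Suppose that \textsc{Explore}$(i,A,\emptyset)$ has been run and that $Y$ is still alive for $i$. Let $R\subseteq[n]$ satisfy $|R|\le h$ and $Y\cap R=A$. Then this run returned a set $X\in\F_i$ with $X\cap R=A$.
\end{lemma}
\begin{proof}
Take an inclusion-maximal $Z\subseteq R\setminus A$ that occurs as third argument in the run. The set $Y$ matches $(i,A,A\cup Z)$, so the answer to this call is some $X\in\F_i$. If $X\setminus A$ contained an element $x\in R$, then $x\notin Z$ and $|Z|<h$, so $Z\cup\{x\}$ would also occur. Hence $X\cap R=A$.
\end{proof}

\begin{lemma}\label{lem:upper}
Algorithm~\ref{alg:main} is correct and makes at most $r^2k(k+1)^h\mu(n)$ calls, each with $|B|\le rk$.
\end{lemma}
\begin{proof}
A returned tuple is a good tuple of $\F$. The answer \No{} is correct because every tuple of $\F$ is a tuple of $\mathcal L$.

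Consider one iteration of the loop, and suppose that for some $S\in\Wide(\mathcal L)$ each $S_i$ is still alive for $i$ after the explorations. We replace $S_1,\dots,S_r$ in turn by returned sets, keeping the isomorphism type and all pairwise intersections. When the turn of $S_i$ comes, let $R$ be the union of the other $r-1$ current sets. Then $|R|\le h$ and $S_i\cap R=\sh_i(S)$, so Lemmas~\ref{lem:explore} and~\ref{lem:replace} provide the replacement. The final tuple is good, and the algorithm stops in this iteration.

Thus, if an iteration does not stop, no tuple of $\Wide(\mathcal L)$ survives it. The next instance then has no good tuple, or the maximum width of its good tuples is smaller. Widths lie in $[k,rk]$, so at most $rk$ iterations make calls. By Definition~\ref{def:mu}, applied to $\mathcal L$, each of them starts at most $r\mu(n)$ explorations. An exploration makes at most $1+k+\dots+k^h\le(k+1)^h$ calls, each with $|B|\le k+h=rk$.
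\end{proof}

Both lower bounds rest on the next lemma. For a set $\Psi$ of tuples, write $\Psi_i=\{S_i:S\in\Psi\}$. Put $c_0=(8r^2k^2)^{rk}$, and assume $n\ge8rk$ for the rest of the section.

\begin{lemma}\label{lem:rigid}
Let $\F$ be an instance and $\emptyset\ne\Phi\subseteq\Wide(\F)$. There are $\Psi\subseteq\Phi$ with $|\Psi|\ge|\Phi|/c_0$ and $V\subseteq[n]$ with $|V|\le n/4$ such that:
\begin{enumerate}[label=(\alph*)]
\item $U(S)\subseteq V$ for all $S\in\Psi$;
\item $U(S)\cap S'_j\subseteq S_j$ for all $S,S'\in\Psi$ and $j\in[r]$;
\item if $T\in\Psi_1\times\dots\times\Psi_r$ is good, $S\in\Psi$ and $T_i=S_i$, then $T_i\cap T_j=S_i\cap S_j$ for all $j\in[r]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u\le rk$ be the common width of the tuples in $\Phi$. At most $u^{rk}$ tuples have union $[u]$, so one of them, say $H$, is isomorphic to at least $|\Phi|/u^{rk}$ members of $\Phi$. Choose uniformly and independently a map $\chi:[n]\to[u]$ and a set $V\subseteq[n]$ of size $\lfloor n/4\rfloor$. Let $\Psi$ consist of the $S\in\Phi$ such that $U(S)\subseteq V$ and $\chi$ restricts to an isomorphism from $S$ to $H$. A member of $\Phi$ isomorphic to $H$ lies in $\Psi$ with probability at least $u^{-u}((n/4-u)/n)^u\ge(8u)^{-u}$. We can therefore fix $\chi$ and $V$ with $|\Psi|\ge|\Phi|/c_0$, and (a) holds.

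An element of $S'_j$ has its colour in $H_j$, and $U(S)\cap\chi^{-1}(H_j)=S_j$. This gives (b).

In (c), $T$ is a good tuple of $\F$, so $|U(T)|\le u$. As $\chi(T_j)=H_j$ for all $j$, the map $\chi$ sends $U(T)$ onto $[u]$. It is therefore injective on $U(T)$, and
\[
T_i\cap T_j=T_i\cap\chi^{-1}(H_j)=S_i\cap\chi^{-1}(H_j)=S_i\cap S_j.\qedhere
\]
\end{proof}

In the next two proofs we run an algorithm, with the same random bits, on an instance with no good tuple and on an instance with one. If the algorithm is correct, the two runs must differ with probability at least $1/3$.

\begin{lemma}\label{lem:local}
Every randomized local algorithm needs at least $\mu(n)/(3c_0c_1)$ calls, where $c_1=k!(h+1)^k$.
\end{lemma}
\begin{proof}
Choose $\F$, $i$ and $\Phi\subseteq\Wide(\F)$ such that $|\Phi|=\mu(n)$ and the sets $\sh_i(S)$, $S\in\Phi$, are distinct. Take $\Psi$ and $V$ from Lemma~\ref{lem:rigid}. By (c), applied with $T\in\Psi$, the sets $S_i$ with $S\in\Psi$ are distinct. Call a $k$-set $D\subseteq[n]$ a \emph{decoy} if $D\cap V$ is the core of a sunflower formed by $h+2$ members of $\Psi_i$. Let $\F^0$ be the instance whose $i$-th family is the set of decoys and whose $j$-th family is $\Psi_j$ for $j\ne i$.

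We claim that $\F^0$ has no good tuple. Suppose that $T$ is one. Let $C=T_i\cap V$ and $R=\bigcup_{j\ne i}T_j\subseteq V$. The members of a sunflower with core $C$ are disjoint outside $C$, and $|R|\le h$. So there are distinct $S,S'\in\Psi$ with
\[
S_i\cap R=S'_i\cap R=C\cap R=T_i\cap R.
\]
By Lemma~\ref{lem:replace}, replacing $T_i$ by $S_i$ gives a good tuple, which lies in $\Psi_1\times\dots\times\Psi_r$. By (c) we get $\sh_i(S)=C\cap R$. In the same way $\sh_i(S')=C\cap R$, contrary to the choice of $\Phi$.

For $S\in\Psi$, let $\F^S$ be obtained from $\F^0$ by adding $S_i$ to the $i$-th family. Then $S$ is a good tuple of $\F^S$. Fix an oracle for $\F^0$. We get an oracle for $\F^S$ by changing \No{} into $S_i$ on the calls with index $i$ that $S_i$ matches.

Consider a call $(i,A,B)$ with $|B|\le n/2$ that is matched by more than $c_1$ members of $\Psi_i$. Some $h+2$ of them form a sunflower, whose core $C$ satisfies $C\cap B=A$. At least $n/4\ge k$ elements lie outside $V\cup B$. Adding $k-|C|$ of them to $C$ gives a matching decoy, so the answer in $\F^0$ is not \No.

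Hence each call of a local algorithm distinguishes $\F^0$ from $\F^S$ for at most $c_1$ tuples $S$. If the algorithm makes at most $\tau$ calls and $S$ is uniform in $\Psi$, the two runs differ with probability at most $\tau c_1/|\Psi|$. Thus $\tau\ge|\Psi|/(3c_1)$.
\end{proof}

\begin{lemma}\label{lem:global}
Every randomized algorithm needs at least $\nu(n)/(6c_0)$ calls.
\end{lemma}
\begin{proof}
Choose $\F$, $i\ne j$ and $\Phi\subseteq\Wide(\F)$ such that $|\Phi|=\nu(n)$ and the sets $S_i\cap S_j$, $S\in\Phi$, are distinct. Take $\Psi$ from Lemma~\ref{lem:rigid}. By (c), each of $S_i$ and $S_j$ determines the tuple $S\in\Psi$. Moreover, if $T\in\Psi_1\times\dots\times\Psi_r$ is good, with $T_i=S_i$ and $T_j=S'_j$ for $S,S'\in\Psi$, then $S_i\cap S_j=T_i\cap T_j=S'_i\cap S'_j$, and so $S=S'$.

Give each $S\in\Psi$ an independent uniform \emph{side} in $\{i,j\}$. For $l\in\{i,j\}$, let $\F^0_l$ consist of the sets $S_l$ such that $S$ has side $l$. For the other indices let $\F^0_l=\Psi_l$. By the previous paragraph, $\F^0$ has no good tuple. For $S\in\Psi$, let $\F^S$ be the instance obtained by giving both sides to $S$. It has the good tuple $S$.

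We use the following oracles. Calls with an index outside $\{i,j\}$ are answered by a fixed rule. On a call with index $l\in\{i,j\}$, the oracle goes in a fixed order through the tuples $S\in\Psi$ such that $S_l$ matches the call. It \emph{inspects} their sides one at a time, and returns $S_l$ as soon as it finds a tuple with side $l$. If it finds none, it answers \No.

Fix the random bits of an algorithm making at most $\tau$ calls. Run it on $\F^0$, drawing each side when it is first inspected. Conditionally on the past, each first inspection finds the required side with probability $1/2$, and such a success happens at most once per call. So the expected number of inspected tuples is at most $2\tau$. The run on $\F^S$ is identical unless $S$ is inspected. For an independent uniform $S\in\Psi$, the runs differ with probability at most $2\tau/|\Psi|$. Thus $\tau\ge|\Psi|/6$.
\end{proof}

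\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemmas~\ref{lem:upper}, \ref{lem:local} and~\ref{lem:global}, and take $c=\max\{r^2k(k+1)^h,\,3c_0c_1,\,6c_0\}$.
\end{proof}

\paragraph{Discussion.}
For $r=3$, locality cannot be dropped from (ii), and the exponent in (iii) cannot be improved. Let $k=2$, and call $S$ good if $S_1=\{x,y\}$ with $x\in S_2$ and $y\in S_3$. The instance containing all pairs shows that $\mu(n)\ge\binom n2$. Yet $3n$ calls suffice. The sets $X=\bigcup\F_2$ and $Y=\bigcup\F_3$ are found with $2n$ calls, and it remains to make the call $(1,\{x\},\{x\}\cup([n]\setminus Y))$ for each $x\in X$.

\section{Distances with a bounded number of calls}\label{sec:bounded}

\subsection{Split-monotone distances}

To \emph{split} an element of a tuple is to replace each of its occurrences by a different new element. For $K\subseteq U(S)$, let $S^K$ be the result of splitting all elements of $U(S)\setminus K$. It is defined up to isomorphism. Any tuple $T$ such that $T_i\cap K=S_i\cap K$ for all $i$ and the sets $T_i\setminus K$ are pairwise disjoint is isomorphic to $S^K$.

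\begin{definition}
A distance is \emph{split-monotone} if $\dist(S)\le\dist(S^K)$ for all $S$ and all $K\subseteq U(S)$. A target is \emph{split-closed} if $S^K$ is good for all good $S$ and all $K\subseteq U(S)$.
\end{definition}

Thus a distance is split-monotone if and only if all its thresholds give split-closed targets.

\begin{theorem}\label{th:dicho}
Let $\G$ be a target.
\begin{enumerate}[label=(\roman*)]
\item If $\G$ is split-closed, a deterministic algorithm solves \textsc{$\G$-Diverse} with $2^{O(rk\log(rk))}$ calls and membership tests in $\G$, and polynomial additional time per call. All its calls have $|B|\le rk$.
\item Otherwise, for $n\ge8rk$, every randomized algorithm needs at least $(n-rk)/c$ calls, with $c$ as in Theorem~\ref{th:main}.
\end{enumerate}
\end{theorem}

Before the proof, we compare the condition with the earlier ones. A naturally diverse distance is split-monotone, since $S^K$ is reached by replacing $S_i\setminus K$ by new elements for $i=1,\dots,r$ in turn. A consistently diverse distance is also split-monotone, because passing from $S$ to $S^K$ is one of the moves allowed in~\cite[Definitions 1 and 2]{ACNST}. For $r=2$, natural diversity and split-monotonicity both say that $\dist$ is a non-increasing function of $|S_1\cap S_2|$. So natural diversity is necessary for two solutions.

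For $r\ge3$ it is not. Let $\mathtt{Sun}(S)=1+k-|C|$ if all intersections $S_i\cap S_j$ with $i\ne j$ equal one set $C$, and $\mathtt{Sun}(S)=0$ otherwise. This distance asks for solutions that are disjoint outside a small common backbone. It is split-monotone, because splitting turns the backbone $C$ into $C\cap K$. But if $C=\{x\}$ and we replace $x$ by a new element in $S_1$ alone, the value drops from $k$ to $0$. Hence $\mathtt{Sun}$ is neither naturally nor consistently diverse.

\subsection{A branching algorithm}

We prove the upper bound in a more general form, which Section~\ref{sec:cong} will need.

\begin{definition}
The \emph{rank} of a target is the least $\rho$ with the following property. For every good tuple $S$ and every closure system on $U(S)$, there is $A\subseteq U(S)$ such that $|A|\le\rho$ and $S^{\cl(A)}$ is good.
\end{definition}

The rank is at most $rk$, as one may take $A=U(S)$. Split-closed targets have rank $0$.

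\begin{lemma}\label{lem:rank}
Given an upper bound $\rho$ on the rank of $\G$, a deterministic algorithm solves \textsc{$\G$-Diverse} with $2^{O(r^2k^2)}n^\rho$ calls and membership tests in $\G$, and polynomial additional time per call. All its calls have $|B|\le rk$. If $\G$ is split-closed, $2^{O(rk\log(rk))}$ calls and tests suffice.
\end{lemma}
\begin{proof}
We may assume $\rho\le rk$. A \emph{state} is a sequence $P=(P_1,\dots,P_r)$ of subsets of $[n]$ of size at most $k$. Write $U(P)=\bigcup_iP_i$ and $P|_K=(P_1\cap K,\dots,P_r\cap K)$.

The procedure \textsc{Greedy}$(P)$ starts with $B=U(P)$. For $i=1,\dots,r$ it makes the call $(i,P_i,B)$. It stops if the answer is \No, and otherwise adds the elements of the answer $T_i$ to $B$. If no answer is \No, it produces the tuple $T$. In both cases, let $\New(P)$ be the final value of $B\setminus U(P)$. We always have $|B|\le rk$. Since the oracle is a function, $\New(P)$ is defined for every state $P$, whether or not we run \textsc{Greedy}$(P)$.

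We use the following fact.
\begin{itemize}
\item[($*$)] If $S$ is a tuple of $\F$, $K\subseteq U(S)$ and $\New(S|_K)\cap U(S)=\emptyset$, then \textsc{Greedy}$(S|_K)$ produces a tuple isomorphic to $S^K$.
\end{itemize}
Indeed, $B\cap U(S)=K$ throughout the run, so $S_i$ matches the $i$-th call and no answer is \No. The answers satisfy $T_i\cap K=S_i\cap K$ and are pairwise disjoint outside $K$.

To \emph{visit} a state $P$, we do the following for each $K'\subseteq U(P)$. We run \textsc{Greedy}$(P|_{K'})$, and end the whole algorithm if it produces a good tuple. Otherwise, for each $x\in\New(P|_{K'})\setminus U(P)$ and each nonempty $J\subseteq[r]$, we form the sequence obtained from $P$ by adding $x$ to every $P_i$ with $i\in J$, and visit it if it is a state. The algorithm starts a visit from each state $P$ with $|U(P)|\le\rho$, and answers \No{} if no good tuple is found. There are at most $(2^rn)^\rho$ starting states. The recursion has depth at most $rk$ and at most $2^{rk}\cdot rk\cdot2^r$ branches per node. This gives the stated bound.

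Suppose that the algorithm answers \No{} although $\F$ has a good tuple $S$. Declare $K\subseteq U(S)$ closed if
\[
\New(S|_{K'})\cap U(S)\subseteq K\qquad\text{for all }K'\subseteq K.
\]
The set $U(S)$ is closed, and so is the intersection of two closed sets. By the definition of rank there is $A$ with $|A|\le\rho$ such that $S^K$ is good for $K=\cl(A)$. The state $S|_A$ is visited. Take an inclusion-maximal $K_0$ with $A\subseteq K_0\subseteq K$ such that $S|_{K_0}$ is visited.

If $K_0$ were not closed, there would be $K'\subseteq K_0$ and $x\in(\New(S|_{K'})\cap U(S))\setminus K_0$. Then $x\in K$ because $K$ is closed, and $S|_{K_0\cup\{x\}}$ would be visited. So $K_0$ is closed, and $K_0=K$. The set $\New(S|_K)$ is disjoint from $K$ by definition, hence from $U(S)$ because $K$ is closed. By ($*$), \textsc{Greedy}$(S|_K)$ produces a good tuple, a contradiction.

If $\G$ is split-closed, we start only from the empty state and use only $K'=U(P)$. Suppose again that a good tuple $S$ exists and none is found, and take a maximal $K\subseteq U(S)$ such that $S|_K$ is visited. By maximality $\New(S|_K)\cap U(S)=\emptyset$, so ($*$) gives a good tuple, a contradiction. A node of the recursion is reached by at most $rk$ insertions of an element into a set $P_i$. An insertion is described by $i$, the position of the element in the current set $\New(P)$, and a bit telling whether it begins a branching step. So there are at most $(2r^2k+1)^{rk}$ nodes, each making at most $r$ calls.
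\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dicho}]
Part (i) is contained in Lemma~\ref{lem:rank}. For (ii), by Theorem~\ref{th:main}(iii), it is enough to prove $\nu(n)\ge n-rk$.

Since elements can be split one at a time, there are a good tuple $S$ and an element $x\in U(S)$ whose splitting gives a tuple that is not good. We may assume $U(S)\subseteq[n]$. Let $J=\{i:x\in S_i\}$ and $Y=[n]\setminus(U(S)\setminus\{x\})$. For $y\in Y^J$, let $S(y)$ be obtained by replacing $x$ by $y_i$ in $S_i$ for each $i\in J$. Its isomorphism type depends only on which entries of $y$ are equal.

Choose $y^*$ with as many distinct entries as possible such that $S(y^*)$ is good. It is not injective, so some value is taken at least twice. Let $J'$ be the set of indices where this value is taken, and $Y'=Y\setminus\{y^*_i:i\in J\setminus J'\}$. As $[n]\setminus Y'\subseteq U(S(y^*))$, we have $|Y'|\ge n-rk$. Define
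\[
\F_i=\{(S_i\setminus\{x\})\cup\{z\}:z\in Y'\}\ \text{ for }i\in J',\qquad \F_i=\{S(y^*)_i\}\ \text{ for }i\notin J'.
\]
By the choice of $y^*$, a tuple of $\F$ is good if and only if it uses the same $z$ for all $i\in J'$. These $|Y'|$ tuples have the same width. For distinct $i,j\in J'$, the intersections of their $i$-th and $j$-th sets are all different. Hence $\nu(n)\ge|Y'|$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Two solutions}

Let $r=2$. The isomorphism type of a pair is determined by $|S_1\cap S_2|$. So every target has the form
\[
\G_L=\{(S_1,S_2):|S_1\cap S_2|\notin L\},\qquad L\subsetneq[0,k].
\]
Let $m(n,t,L)$ be the maximum size of a family of $t$-subsets of $[n]$ in which any two distinct members have their intersection size in $L$. Put
\[
M_L(n)=\max_{t\in[0,k]\setminus L}m(n,t,L).
\]

\begin{theorem}\label{th:two}
For $n\ge16k$, the optimal number of calls for \textsc{$\G_L$-Diverse}, deterministic or randomized, equals $M_L(n)$ up to a factor $2^{O(k\log(2k))}$.
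\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, it suffices to show that $2^{-k}M_L(n)\le\mu(n)\le c_0M_L(n)$.

Take $t\in[0,k]\setminus L$ and a family of $M_L(n)$ sets of size $t$ with pairwise intersection sizes in $L$. Choose two disjoint $(k-t)$-sets $Z_1,Z_2\subseteq[n]$ uniformly at random. A given member avoids both with probability at least $((n-3k)/n)^t\ge2^{-k}$. Fix $Z_1,Z_2$ so that the family $\mathcal H$ of members avoiding them has size at least $2^{-k}M_L(n)$, and let $\F_i=\{I\cup Z_i:I\in\mathcal H\}$. The good pairs of $\F$ are exactly the pairs $(I\cup Z_1,I\cup Z_2)$. They have equal widths and distinct intersections, so $\mu(n)\ge|\mathcal H|$.

Conversely, take $\F$ and a set $\Phi\subseteq\Wide(\F)$ of $\mu(n)$ pairs with distinct intersections $I_S=S_1\cap S_2$. These intersections have a common size $t\notin L$. Take $\Psi$ from Lemma~\ref{lem:rigid}, and let $S,S'\in\Psi$ be distinct. The pair $(S_1,S'_2)$ is not good, since otherwise (c) would give $I_S=S_1\cap S'_2=I_{S'}$. By (b), $S_1\cap S'_2$ is contained in $S_2$ and in $S'_1$, so it equals $I_S\cap I_{S'}$. Hence $|I_S\cap I_{S'}|\in L$, and $|\Psi|\le m(n,t,L)$.
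\end{proof}

We now ask which orders of growth occur. Call $L$ \emph{additive} if $x+y-z\in L$ whenever $x,y,z\in L$, $z\le\min\{x,y\}$ and $x+y-z\le k$.

\begin{theorem}\label{th:spectrum}
Let $k$ and $L\subsetneq[0,k]$ be fixed.
\begin{enumerate}[label=(\roman*)]
\item If $L$ is upward closed in $[0,k]$, then $M_L(n)=\Theta(1)$.
\item If $L$ is additive and not upward closed, then $M_L(n)=\Theta(n)$.
\item If $L$ is not additive, then $M_L(n)=\Omega(n^2)$.
\end{enumerate}
Moreover, for every rational $\alpha\ge2$ there are $k$ and $L$ with $M_L(n)=\Theta(n^\alpha)$.
\end{theorem}

Frankl~\cite{Fra} proved that a single function $m(n,t,L)$ can have any rational exponent $\alpha\ge1$. This does not carry over to $M_L$, as the gap between $1$ and $2$ shows, because all $t\notin L$ have to be controlled at once.

We need two known results. Given a closure system on $[t]$, a \emph{code} for it is a set $\W\subseteq[n]^t$ such that the set of positions where two words of $\W$ agree is always closed. In particular, two words that agree on $A$ agree on $\cl(A)$.

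\begin{theorem}[F\"uredi~\cite{Fur}; see {\cite[Theorem 1.1]{KT}}]\label{th:furedi}
For $t\ge1$, the number $m(n,t,L)$ is at most a constant depending on $t$ times the largest size of a code $\W\subseteq[n]^t$ for a closure system on $[t]$ whose proper closed sets all have their size in $L$.
\end{theorem}

\begin{lemma}[Shearer's inequality~\cite{CGFS}]\label{lem:shearer}
Let $1\le e\le\ell$. If a set of words of length $\ell$ has at most $n$ distinct projections on each set of $e$ positions, then it has at most $n^{\ell/e}$ words.
\end{lemma}

We also use a standard construction, found in~\cite{Fra,Gro}. Let $1\le d\le s$, let $a_0,\dots,a_d$ be non-negative integers, and put $\pi(j)=\sum_{e=0}^da_e\binom je$. For a word $y\in[N]^s$, let
\[
E(y)=\{(D,y|_D,l):D\subseteq[s],\ |D|\le d,\ 1\le l\le a_{|D|}\}.
\]
These sets have size $\pi(s)$, and together they use at most $\pi(s)N^d$ elements. If $y$ and $y'$ agree in exactly $j$ positions, then $|E(y)\cap E(y')|=\pi(j)$. Therefore
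\begin{equation}\label{eq:words}
\pi(0),\dots,\pi(s-1)\in L\ \text{ and }\ \pi(s)\notin L\quad\Longrightarrow\quad m(n,\pi(s),L)=\Omega(n^{s/d}).
\end{equation}

\begin{lemma}\label{lem:rational}
Let $d\ge2$, $s\ge2d$ and $b=2^s$. Take $a_0=0$, $a_1=b$ and $a_2=\dots=a_d=1$. Let $k=\pi(s)$ and $L=\{\pi(0),\dots,\pi(s-1)\}$. Then $M_L(n)=\Theta(n^{s/d})$.
\end{lemma}
\begin{proof}
We have $bj\le\pi(j)<b(j+1)$ for $j\in[0,s]$, and the lower bound follows from~\eqref{eq:words}. For the upper bound, let $t\in[0,k]\setminus L$, so that $t\ge1$. Consider a closure system on $[t]$ whose proper closed sets have their size in $L$, and a code $\W$ for it. By Theorem~\ref{th:furedi}, it suffices to prove $|\W|\le n^{s/d}$.

For a closed set $G$, let $\lambda(G)$ be the number of positions $x$ with $\cl(\{x\})=G$. Then $|G|$ is the sum of $\lambda(G')$ over the closed sets $G'\subseteq G$. Put $a_e=0$ for $e>d$.

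\emph{Step 1: the structure of the closure system.}
We attach \emph{tokens} to the proper closed sets, each token to one set, so that the following holds for every proper closed $G$: if $|G|=\pi(j)$ with $j\in[0,s-1]$, then exactly $j$ tokens are attached to closed subsets of $G$. We treat the closed sets by increasing size.

Let $F$ be the current closed set, possibly $[t]$. Let $\Gamma$ be the set of tokens attached to closed sets strictly contained in $F$. For nonempty $D\subseteq\Gamma$, let $\langle D\rangle\subseteq F$ be the closure of the union of the sets that carry the tokens of $D$. For a closed $G\subsetneq F$, we have $\langle D\rangle\subseteq G$ exactly when all tokens of $D$ are attached to subsets of $G$. The property already established for $G$ thus gives $|G|=\sum_{\langle D\rangle\subseteq G}a_{|D|}$. By induction on $|G|$,
\begin{equation}\label{eq:lambda}
\lambda(G)=\sum_{D:\ \langle D\rangle=G}a_{|D|}\qquad\text{for every closed }G\subsetneq F.
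\end{equation}
Summing over $G$, and noting that $\langle D\rangle\ne F$ when $|D|=1$, we obtain
\begin{equation}\label{eq:size}
|F|=\lambda(F)+\sum_{D:\ \langle D\rangle\ne F}a_{|D|}\ \ge\ b\,|\Gamma|.
\end{equation}
If $F$ is proper, then $|F|=\pi(j)<b(j+1)$ for some $j\in[0,s-1]$, and so $|\Gamma|\le j$. We attach $j-|\Gamma|$ new tokens to $F$ and continue.

From now on $F=[t]$, so $\Gamma$ is the set of all tokens. Equations~\eqref{eq:lambda} and~\eqref{eq:size} hold, and $t\le\pi(s)<b(s+1)$ gives $|\Gamma|\le s$.

\emph{Step 2: a bound on the code.}
Let $\Gamma'\subseteq\Gamma$ and $1\le e\le\min\{d,|\Gamma'|\}$. Suppose that $\langle\Gamma'\rangle=[t]$ and that $\langle D\rangle\ne[t]$ for every $e$-subset $D$ of $\Gamma'$. We claim that $|\W|\le n^{|\Gamma'|/e}$.

By~\eqref{eq:lambda}, for each $D\subseteq\Gamma'$ of size $1$ or $e$ there is a position $x_D$ with $\cl(\{x_D\})=\langle D\rangle$. Map each word of $\W$ to its letters at the positions $x_{\{\gamma\}}$, $\gamma\in\Gamma'$. This map is injective, since these positions have closure $[t]$. For an $e$-subset $D$, the letter at $x_D$ determines the letters at all $x_{\{\gamma\}}$ with $\gamma\in D$, since these positions lie in $\langle D\rangle$. So the image has at most $n$ projections on $D$, and Lemma~\ref{lem:shearer} proves the claim.

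\emph{Step 3: conclusion.}
If $\lambda([t])>0$, one position determines the whole word, and $|\W|\le n$.

If some $D\subseteq\Gamma$ with $1\le|D|\le d$ has $\langle D\rangle=[t]$, take a minimal one. Then $|D|\ge2$, and Step 2 with $\Gamma'=D$ and $e=|D|-1$ gives $|\W|\le n^2\le n^{s/d}$.

In the remaining case, \eqref{eq:size} reads $t=\pi(|\Gamma|)$. As $t\notin L$, we have $|\Gamma|=s$. The closed subsets of a proper closed set carry at most $s-1$ tokens, so $\langle\Gamma\rangle=[t]$. Step 2 with $\Gamma'=\Gamma$ and $e=d$ gives $|\W|\le n^{s/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spectrum}]
If $L$ is upward closed and $t\notin L$, then $L$ has no element smaller than $t$, so $m(n,t,L)=1$ for $n\ge t$. If $L$ is not upward closed, there are $z<t\le k$ with $z\in L$ and $t\notin L$. A sunflower of $t$-sets with a core of size $z$ then gives $M_L(n)=\Omega(n)$.

Let $L$ be additive. We have $m(n,0,L)=1$, so consider $t\in[k]\setminus L$ and a closure system on $[t]$ as in Theorem~\ref{th:furedi}. We show by induction on $\ell\ge1$ that a union of $\ell$ proper closed sets has its size in $L$. If $X$ is a union of $\ell$ of them and $G$ is one more, then $X\cap G$ is also a union of $\ell$ of them. Hence $|X\cup G|=|X|+|G|-|X\cap G|\in L$ by additivity. Since $t\notin L$, some position lies in no proper closed set. Distinct words of a code differ at this position, so a code has at most $n$ words. This proves (ii).

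If $L$ is not additive, there are $x,y,z\in L$ with $z<\min\{x,y\}$ and $t=x+y-z\in[0,k]\setminus L$. Take pairwise disjoint sets $Z,X_1,\dots,X_N,Y_1,\dots,Y_N\subseteq[n]$ with $|Z|=z$, $|X_i|=x-z$, $|Y_j|=y-z$ and $N=\Omega(n)$. The $N^2$ sets $Z\cup X_i\cup Y_j$ have size $t$ and pairwise intersection sizes in $\{x,y,z\}$. This proves (iii).

Finally, write $\alpha=s/d$ with $d\ge2$ and apply Lemma~\ref{lem:rational}.
\end{proof}

\paragraph{Discussion.}
Theorem~\ref{th:two} turns results on restricted intersections into results on diversity problems. For instance, Kupavskii and Terekhov~\cite{KT} proved that $\log_n m(n,t,L)$ converges, and described the limit through almost entropic matroids. So every target for two solutions has a well-defined exponent for its number of calls, described in the same terms.

\subsection{Congruences on the overlaps}\label{sec:cong}

An \emph{overlap count} is a function on tuples of the form
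\[
w(S)=\sum_{x\in U(S)}\omega(\{i:x\in S_i\}),
\]
where $\omega$ assigns a non-negative integer to each subset of $[r]$ and vanishes on singletons. Examples are $|S_1\cap S_2|$, the number $rk-|U(S)|$, and $\sum_{i<j}|S_i\cap S_j|$, which determines the sum of the Hamming distances.

We use a consequence of Lucas' theorem. If $q$ is a power of a prime $p$ and $z\ge0$ is an integer, then
\begin{equation}\label{eq:lucas}
\binom z{q-1}\equiv
\begin{cases}1&\text{if }z\equiv-1\pmod q,\\0&\text{otherwise}\end{cases}
\qquad\pmod p.
\end{equation}

\begin{theorem}\label{th:prime}
Let $q$ be a prime power, $\G_0$ a split-closed target, $w_1,\dots,w_\ell$ overlap counts, and $v_1,\dots,v_\ell$ integers. If
\[
\G=\{S\in\G_0:w_l(S)\equiv v_l\!\!\pmod q\ \text{ for all }l\in[\ell]\}
\]
is nonempty, then it has rank at most $\ell(q-1)$. Hence \textsc{$\G$-Diverse} is solved with $2^{O(r^2k^2)}n^{\ell(q-1)}$ calls and membership tests in $\G$, and polynomial additional time per call. All calls have $|B|\le rk$.
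\end{theorem}

The argument is close to the one used for intersection-closed systems by N\"agele, Sudakov and Zenklusen~\cite{NSZ}.

\begin{proof}
Let $p$ be the prime dividing $q$. Fix a good tuple $S$ and a closure system on $U=U(S)$. Let $w_{l,x}$ be the contribution of $x$ to $w_l(S)$, so that $w_l(S^K)=\sum_{x\in K}w_{l,x}$. Choose integers $b_l\ge0$ with $b_l\equiv-1-v_l\pmod q$, and define
\[
g(K)=\prod_{l=1}^{\ell}\binom{b_l+\sum_{x\in K}w_{l,x}}{q-1}\qquad\text{for }K\subseteq U.
\]
Every $S^K$ lies in $\G_0$. So, by~\eqref{eq:lucas}, $S^K$ is good if and only if $p\nmid g(K)$.

The $l$-th factor counts the $(q-1)$-subsets of a set made of $b_l$ fixed objects and $w_{l,x}$ objects for each $x\in K$. Grouping the $\ell$ choices according to the set $A$ of elements $x$ that they involve, we get $g(K)=\sum_{A\subseteq K}g_A$. Here the integers $g_A$ do not depend on $K$, and they vanish when $|A|>\ell(q-1)$.

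For a closed set $F$, put $\hat g(F)=\sum_{\cl(A)=F}g_A$. For closed $K$, the value $g(K)$ is the sum of $\hat g(F)$ over the closed sets $F\subseteq K$. As $p\nmid g(U)$, there is an inclusion-minimal closed set $F$ with $p\nmid\hat g(F)$. Then $p\nmid g(F)$, so $S^F$ is good. Since $\hat g(F)\ne0$, we have $F=\cl(A)$ for some $A$ with $|A|\le\ell(q-1)$. This bounds the rank, and Lemma~\ref{lem:rank} gives the algorithm.
\end{proof}

For the other moduli we use the Exponential Time Hypothesis (ETH) in the following form, given by the sparsification lemma~\cite{IPZ}: for some $\varepsilon>0$, \textsc{3-SAT} with $m$ clauses cannot be solved in time $2^{\varepsilon m}m^{O(1)}$.

\begin{theorem}\label{th:composite}
Suppose that $q\ge2$ is not a prime power, and let $v\in[0,q-1]$. Consider the problem of finding two solutions with $|S_1\cap S_2|\equiv v\pmod q$.
\begin{enumerate}[label=(\roman*)]
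\item For every $\alpha$ there is $k$ such that every randomized algorithm needs $\Omega(n^\alpha)$ calls.
\item There is a base problem with the following features. An input $I$ lists its ground set, all its solutions have the same size $k$ and can be recognized in polynomial time, and completion takes time $2^{|B|}|I|^{O(1)}$. Under ETH, no algorithm decides in time $f(k)|I|^{O(1)}$, for any function $f$, whether $I$ has two such solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
We use a polynomial of the type introduced in~\cite{BBR}. Let $p_1\ne p_2$ be primes dividing $q$, and let $q_i>1$ be a power of $p_i$. Put $s=q_1q_2-1$ and $d=\max\{q_1,q_2\}-1$. Then $s/d\ge\min\{q_1,q_2\}$, which can be made arbitrarily large. Consider the sets $E(y)$ associated with
\[
\pi(j)=v+\frac q{p_1}+\frac q{p_2}+\sum_{i=1}^2\Big(q-\frac q{p_i}\Big)\binom j{q_i-1}.
\]
By~\eqref{eq:lucas}, $\pi(j)-v$ is congruent modulo $q$ to the sum of $q/p_i$ over the indices $i$ with $j\not\equiv-1\pmod{q_i}$. For $j=s$ this sum is $0$. For $0\le j<s$ it is nonempty, and it lies in $[2,q-1]$ because $q/p_i\ge2$ and $1/p_1+1/p_2<1$.

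For (i), take $k=\pi(s)$ and $L=\{t\in[0,k]:t\not\equiv v\pmod q\}$, and apply~\eqref{eq:words} and Theorem~\ref{th:two}.

For (ii), an input consists of $q_1$, $q_2$, a CNF formula $\varphi$ with $m$ clauses of three literals, and the list of the ground set defined below. Let $N=2^{\lceil3m/s\rceil}$. We read a word of $[N]^s$ as a string of bits, whose first $3m$ bits give truth values to the literal occurrences of $\varphi$. Let $\W_1$ be the set of words in which these values come from an assignment of the variables. Let $\W_2$ be the set of words in which every clause has a true occurrence. Thus $\varphi$ is satisfiable if and only if $\W_1\cap\W_2\ne\emptyset$.

The ground set consists of the elements of all sets $E(y)$ and of two further disjoint sets $Z_1,Z_2$ of size $q-1$. The solutions are the sets $E(y)\cup Z_l$ with $l\in\{1,2\}$ and $y\in\W_l$. They have size $k=\pi(s)+q-1$ and can be recognized in polynomial time. Two solutions with the same $l$ share $\pi(j)+q-1$ elements for some $j\in[0,s]$. This is not congruent to $v$, since $\pi(j)-v\not\equiv1\pmod q$. Two solutions with different values of $l$ satisfy the congruence if and only if they come from the same word. So the required pair exists if and only if $\varphi$ is satisfiable.

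Next we describe completion. Requiring $E(y)\cup Z_l$ to contain given elements is either impossible or prescribes some bits of $y$. The words of $\W_l$ with prescribed bits can be counted in polynomial time, variable by variable for $l=1$ and clause by clause for $l=2$. By inclusion--exclusion over the subsets of $B\setminus A$, we can count in time $2^{|B|}|I|^{O(1)}$ the words $y\in\W_l$ with a prescribed prefix such that $(E(y)\cup Z_l)\cap B=A$. Extending the prefix bit by bit finds such a word if one exists.

Finally, for fixed $q_1$ and $q_2$, the number $k$ is a constant and the input can be written in time $2^{3md/s}m^{O(1)}$. An algorithm running in time $f(k)|I|^C$, with $C\ge1$, would solve \textsc{3-SAT} in time $2^{3Cmd/s}m^{O(1)}$. For large $s/d$ this contradicts ETH.
\end{proof}

\paragraph{Discussion.}
For fixed $q$ and $\ell$, Theorem~\ref{th:prime} gives a fixed-parameter algorithm in $r+k$ whenever the ground set is part of the input, the target can be tested in polynomial time, and completion is fixed-parameter tractable in $k+|B|$. The problem of Theorem~\ref{th:composite}(ii) meets these assumptions. Under ETH, prime powers are therefore exactly the moduli for which such a meta-algorithm exists.

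Completion algorithms for \textsc{Minimum Vertex Cover} and \textsc{Minimum Steiner Tree} are given in~\cite{BRV}. For example, Theorem~\ref{th:dicho} finds in fixed-parameter time $r$ minimum Steiner trees that are edge-disjoint outside a common backbone of smallest size, if such trees exist. Theorem~\ref{th:prime} does the same for $r$ minimum Steiner trees with pairwise Jaccard distance at least $\theta$ whose union has an even number of edges.

\section{Conclusion}\label{sec:concl}

For solutions of a fixed size and distances invariant under renaming, split-monotonicity is the exact condition for a bounded number of completion calls. The function $\mu$ gives the cost of every target for local algorithms, and for all algorithms when $r=2$.

Three questions remain. What is the exact number of calls for non-local algorithms when $r\ge3$? What changes when the $r$ families are promised to be equal? Our upper bounds still apply in that case, but our lower bounds on calls use different families. Finally, Algorithm~\ref{alg:main} may spend time $n^{O(rk)}$ choosing its calls. Can every target be handled in time $f(r,k)\,(n\,\mu(n))^{O(1)}$?

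{\small
\begin{thebibliography}{99}
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.
\bibitem{ACNST} P.~Ashok, S.~Chatterjee, S.~Nandi, S.~Saurabh, and P.~Tiwari. From one solution to many: An oracle-based FPT framework for diverse solutions under generalized diversity measures. arXiv:2608.13033, 2026.
\bibitem{BBR} D.~A.~M. Barrington, R.~Beigel, and S.~Rudich. Representing Boolean functions as polynomials modulo composite numbers. \emph{Comput. Complexity}, 4, 1994.
\bibitem{BFJ} J.~Baste, M.~R. Fellows, L.~Jaffke, T.~Masa\v{r}\'ik, M.~de~Oliveira~Oliveira, G.~Philip, and F.~A. Rosamond. Diversity of solutions: An exploration through the lens of fixed-parameter tractability theory. \emph{Artificial Intelligence}, 303:103644, 2022.
\bibitem{BRV} J.~Baste, C.~Robin, and M.-E. Voge. On the diversity problems parameterized by the size of the solutions. arXiv:2607.23188, 2026.
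\bibitem{BGG} J.~Brakensiek, S.~Gopi, and V.~Guruswami. CSPs with global modular constraints: Algorithms and hardness via polynomial representations. In \emph{STOC}, 2019.
\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43, 1986.
\bibitem{DEF} M.~Deza, P.~Erd\H{o}s, and P.~Frankl. Intersection properties of systems of finite sets. \emph{Proc. London Math. Soc. (3)}, 36, 1978.
\bibitem{DM} K.~Drabik and T.~Masa\v{r}\'ik. Finding diverse solutions parameterized by cliquewidth. arXiv:2405.20931, 2024.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35, 1960.
\bibitem{Fra} P.~Frankl. All rationals occur as exponents. \emph{J. Combin. Theory Ser. A}, 42, 1986.
\bibitem{FW} P.~Frankl and R.~M. Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica}, 1, 1981.
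\bibitem{Fur} Z.~F\"uredi. On finite set-systems whose every intersection is a kernel of a star. \emph{Discrete Math.}, 47:129--132, 1983.
\bibitem{Gro} V.~Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \emph{Combinatorica}, 20:71--85, 2000.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{Kum} S.~Kumabe. Max-distance sparsification for diversification and clustering. In \emph{ESA}, 2025. arXiv:2411.02845.
\bibitem{KT} A.~Kupavskii and N.~Terekhov. Almost entropic matroids and $(k,L)$-systems. arXiv:2610.27892, 2026.
\bibitem{Mon} B.~Monien. How to find long paths efficiently. \emph{Ann. Discrete Math.}, 25, 1985.
\bibitem{NSZ} M.~N\"agele, B.~Sudakov, and R.~Zenklusen. Submodular minimization under congruency constraints. \emph{Combinatorica}, 39, 2019.
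\end{thebibliography}
}

\end{document}
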